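\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Whittle Indexability for Beam Scheduling in Millimeter Wave Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nalavade, Tomar, and Kasbekar modeled downlink beam scheduling in a millimeter wave (mmWave) cell as a restless bandit with average cost. Their main theorem is Whittle indexability: the set of queue lengths at which a user should be left without a beam shrinks as the tax on passivity grows. We give a short proof. The dynamic programming equation is a monotone scalar recursion in the queue length, and a comparison with the policy that never forms a beam orders its solutions for different taxes. No convexity, threshold theorem, or stationary distribution is used. The proof covers all arrival and success probabilities in $(0,1)$, finite and infinite buffers, and every non-decreasing holding cost with finite discounted values, a condition implicit in the original formulation. The original definition of indexability also asks that the passive set fill the state space as the tax tends to $-\infty$. We show that this clause holds exactly when the holding cost is bounded, as it is for a finite buffer; otherwise every non-empty queue has index $-\infty$. We also obtain the index in closed form.
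\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{ millimeter} wave base station (mBS) reaches its users through narrow beams, and it usually has fewer beams than users. It must therefore decide in each slot which queues to serve, weighing the delay of waiting packets against the energy spent on beams. Whittle's approach \cite{whittle1988restless} to such problems is to study each user alone, charge a tax whenever that user is left passive, and rank the users by the tax at which service becomes worthwhile. The ranking is meaningful if raising the tax never turns an active state into a passive one. This property is \emph{Whittle indexability}.

Indexability of beam scheduling is the main theorem of Nalavade, Tomar, and Kasbekar \cite[Theorem 1]{nalavade2025beam}. Their argument passes through seven lemmas, three of which are justified by analogy with other work. After setting up the dynamic programming equation (DPE), it proceeds through monotonicity and convexity of the value function, optimality of threshold policies, monotonicity of the stationary probability of passivity, and supermodularity of the average cost.

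This paper goes directly from the DPE to indexability. Let $\lambda$ be the tax and $\eta$ the optimal average cost. Up to a rescaling that preserves its sign, the gain from forming a beam at queue length $x$ satisfies
\begin{equation*}
u(x)=c(x)+r\max\{u(x-1),0\},
\end{equation*}
where $r>0$ is a constant and $c(x)$ increases with both $\lambda$ and $\eta-\lambda$. If some non-empty state is passive, then $\eta-\lambda$ is already as large as it can be. Lowering the tax must then lower $c$, hence $u$, and so the state stays passive.

The argument is uniform in the buffer size and needs only a non-decreasing holding cost with finite discounted values. We also derive the DPE, from two textbook facts, so no lemma of \cite{nalavade2025beam} is assumed.

One clause of the original statement needs a correction. The definition in \cite{nalavade2025beam} has the passive set decrease \emph{from the whole state space} to the empty set. We prove the monotonicity and the empty endpoint in all the cases above. The other endpoint is reached at a finite tax if the holding cost is bounded. If it is unbounded, no non-empty state is passive at any real tax, so that endpoint holds only formally, at $\lambda=-\infty$. Remark \ref{rem:endpoint} confirms this on an explicit example.

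Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} fixes the model. Section \ref{sec:dpe} derives the DPE. Sections \ref{sec:structure} and \ref{sec:index} contain the proof of indexability. Section \ref{sec:comp} computes the index, and Section \ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
We begin with methods for proving indexability, which are surveyed in \cite{ninomora2023review}. The usual one shows that threshold policies are optimal and then that the best threshold is monotone in the tax. It was applied to processor sharing in \cite{borkar2022whittle}, on which \cite{nalavade2025beam} draws, and a general average-cost criterion of this kind is given in \cite{ayesta2019unifying}. The method of partial conservation laws \cite{ninomora2006mg1} instead verifies positivity of marginal workloads and monotonicity of a candidate index over a postulated family of policies. Our proof postulates neither a family of policies nor an index. The only policy whose cost it evaluates is the one that never serves.

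For service control of queues, indices under convex holding costs were obtained in \cite{ansell2003whittle} by way of the discounted problem. Finite buffers with linear costs were treated in continuous time in \cite{ninomora2006delay}. The breakdown of the average-cost index for infinite-buffer queues is a known phenomenon; see \cite[Ch.~14]{whittle1996optimal}, \cite{veatch1996scheduling}, and \cite{ninomora2006mg1}. In a slotted model with linear costs, \cite{kriouile2019whittle} found that the discounted indices of long queues diverge as the discount factor tends to one. Our correction to \cite{nalavade2025beam} is an instance of this phenomenon.

The closest precedent for our method is the work of George and Harrison \cite{george2001dynamic} on a queue with adjustable service rate. They solve the optimality equation forward in the queue length, expressing the optimal actions through the optimal average cost. Lemma \ref{lem:recursion} is a slotted, two-action version of that idea, and it takes the form of Lindley's recursion \cite{lindley1952theory}. Lemma \ref{lem:dpe} follows the standard vanishing discount method \cite{sennott1999stochastic}. What we add is the comparison between two taxes, based on Lemma \ref{lem:never}.

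\section{System Model And Problem Formulation}\label{sec:model}
In \cite{nalavade2025beam}, a mBS shares $B$ beams among $K>B$ users. Whittle's relaxation yields one Markov Decision Process (MDP) per user, and indexability is by definition a property of these MDPs. We therefore describe a single user.

Let $X_n\in\mathcal X=\{x\in\mathbb Z:0\le x\le M\}$ be the queue length in slot $n$, where $1\le M\le\infty$ is the buffer size. Let $U_n=1$ if the user gets a beam and $U_n=0$ otherwise. With $z^+=\max\{z,0\}$, the dynamics are
\begin{equation}\label{eq:dynamics}
X_{n+1}=\min\{(X_n-S_nU_n)^++A_n,\;M\}.
\end{equation}
The channel states $S_n$ and the arrivals $A_n$ are independent Bernoulli variables with means $d\in(0,1)$ and $a\in(0,1)$, respectively, and $U_n$ is chosen before $S_n$ and $A_n$ are seen. Given a tax $\lambda\in\mathbb R$, we minimize
\begin{equation}\label{eq:objective}
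\limsup_{T\uparrow\infty}\frac1T\sum_{n=0}^{T-1}E\left[H(X_n)+PU_n+\lambda(1-U_n)\right]
\end{equation}
over non-anticipating policies. Here $P>0$ is the cost of a beam and $H:\mathcal X\to\mathbb R$ is a non-decreasing holding cost. We write
\begin{equation*}
\bar H=\sup_{x\in\mathcal X}H(x)\le\infty.
\end{equation*}
The analysis in \cite{nalavade2025beam} concerns $M=\infty$ and convex $H$, while the simulations there use finite buffers.

As in \cite{nalavade2025beam}, optimal actions are identified by letting a discount factor $\gamma\in(0,1)$ tend to one. Let $V^\gamma(x)$ be the least expected discounted cost from state $x$. Throughout, we take $V^\gamma$ to be finite for all $\gamma<1$.

\begin{remark}
This finiteness is implicit in \cite{nalavade2025beam}, where the value function is defined as the limit of $V^\gamma(x)-V^\gamma(0)$. It does not depend on $\lambda$, and it holds for all $a$ and $d$ if $M<\infty$ or $H$ grows at most polynomially. If it fails, every policy has infinite average cost, and neither \eqref{eq:objective} nor that limit selects an action.
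\end{remark}

\section{Dynamic Programming Equation}\label{sec:dpe}
We use two standard facts \cite[Ch.~4 and App.~A]{sennott1999stochastic}.
\begin{enumerate}
\item[F1.] In an MDP with countably many states, finitely many actions, and costs bounded below, $V^\gamma$ satisfies the Bellman equation and is the pointwise limit of value iteration started from zero.
\item[F2.] If the sequence $(k_n)$ is bounded below, then
\begin{equation*}
\limsup_{\gamma\uparrow1}\,(1-\gamma)\sum_{n\ge0}\gamma^nk_n\le\limsup_{T\uparrow\infty}\frac1T\sum_{n<T}k_n.
\end{equation*}
\end{enumerate}
The holding cost and the right side of \eqref{eq:dynamics} are non-decreasing in the state. So value iteration preserves monotonicity, and $V^\gamma$ is non-decreasing.

Put $D^\gamma(x)=V^\gamma(x)-V^\gamma(x-1)$ for states $x\ge1$. Set $D^\gamma(0)=0$ and, if $M<\infty$, $D^\gamma(M+1)=0$. Without a departure, the expected value of $V^\gamma$ after one slot from state $x$ is $V^\gamma(x)+aD^\gamma(x+1)$. With a departure, it is $V^\gamma(x-1)+aD^\gamma(x)$. Hence the \emph{gain} from a beam, i.e., the cost of the passive action minus that of the active one, is $g^\gamma(0)=\lambda-P$ and, for $x\ge1$,
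\begin{equation}\label{eq:gain-disc}
g^\gamma(x)=\lambda-P+\gamma d\left[(1-a)D^\gamma(x)+aD^\gamma(x+1)\right].
\end{equation}
The Bellman equation reads
\begin{equation}\label{eq:dpe-disc}
(1-\gamma)V^\gamma(x)=H(x)+\lambda+\gamma aD^\gamma(x+1)-g^\gamma(x)^+.
\end{equation}
Its average-cost counterpart, for a constant $\eta$ and a function $V$ with differences $D$, is the DPE
\begin{equation}\label{eq:dpe}
\eta=H(x)+\lambda+aD(x+1)-g(x)^+,
\end{equation}
where $g(0)=\lambda-P$ and, for $x\ge1$,
\begin{equation}\label{eq:gain}
g(x)=\lambda-P+d\left[(1-a)D(x)+aD(x+1)\right].
\end{equation}
For $M=\infty$, this is a rearrangement of \cite[Eq.~(8)]{nalavade2025beam}.

\begin{lemma}\label{lem:dpe}
For each $\lambda$, one of the following holds as $\gamma\uparrow1$.
\begin{enumerate}
\item[(a)] $(1-\gamma)V^\gamma(0)$, $V^\gamma-V^\gamma(0)$, and $g^\gamma$ converge pointwise to a finite solution $\eta,V,g$ of \eqref{eq:dpe}--\eqref{eq:gain}. From every initial state, $\eta$ is the least average cost, and it is attained by forming a beam exactly when $g(x)>0$.
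\item[(b)] Every policy has infinite average cost, so that $\bar H=\infty$, and $g^\gamma(x)\to\infty$ for all $x\ge1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\eta\le\eta'$ be the lower and upper limits of $(1-\gamma)V^\gamma(0)$. Costs are bounded below, so $\eta>-\infty$. By F2 and $V^\gamma(x)\ge V^\gamma(0)$, every policy has average cost at least $\eta'$ from every state. If $\eta=\infty$, then \eqref{eq:dpe-disc} forces $D^\gamma(x+1)\to\infty$ for all $x$, and (b) follows from \eqref{eq:gain-disc}.

Otherwise, take a sequence $\gamma\uparrow1$ along which $(1-\gamma)V^\gamma(0)\to\eta$. For $x<M$, write $b=(1-\gamma)V^\gamma(x)-H(x)$ and solve \eqref{eq:dpe-disc}:
\begin{multline*}
\gamma aD^\gamma(x+1)\\
=\max\left\{b-\lambda,\;\frac{b-P+\gamma d(1-a)D^\gamma(x)}{1-d}\right\},
\end{multline*}
with $d$ replaced by $0$ when $x=0$. By induction on $x$, each $D^\gamma(x)$ has a finite limit and $(1-\gamma)V^\gamma(x)\to\eta$. The limits solve \eqref{eq:dpe}--\eqref{eq:gain}, with $V\ge0$.

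Under the policy in (a), \eqref{eq:dpe} says that the cost in slot $n$ is $\eta+V(X_n)-E[V(X_{n+1})\mid X_n]$. The expected cost of $T$ slots thus telescopes to at most $T\eta+V(X_0)$. Hence $\eta'=\eta$ and this policy is optimal. Since $\eta'=\eta$, the induction applies to the full limit $\gamma\uparrow1$.
\end{IEEEproof}

In both cases $g=\lim_{\gamma\uparrow1}g^\gamma$ exists, possibly with value $+\infty$. We show dependence on the tax by a subscript when needed. The \emph{passive set} is
\begin{equation*}
Z(\lambda)=\{x\in\mathcal X:g_\lambda(x)\le0\},
\end{equation*}
and we call the problem \emph{Whittle indexable} if $Z(\lambda)\subseteq Z(\lambda')$ whenever $\lambda'<\lambda$. The two endpoint clauses of the definition in \cite{nalavade2025beam} are settled along with this property in Theorem \ref{thm:main}.

\section{Structural Properties of the Gain}\label{sec:structure}
This section concerns case (a) of Lemma \ref{lem:dpe}. Let
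\begin{equation*}
u(x)=g(x)-d\,g(x)^+,\qquad r=\frac{d(1-a)}{a(1-d)}>0.
\end{equation*}
Thus $u(x)$ is a strictly increasing function of $g(x)$ and has the same sign. For $x\ge1$, let $h(x)=(1-a)H(x-1)+aH(x)$ and
\begin{equation}\label{eq:c}
c(x)=\lambda-P+\frac da\bigl(\eta-\lambda-h(x)\bigr).
\end{equation}
Note that $H(0)\le h(x)\le\bar H$ and that $c$ is non-increasing in $x$.

\begin{lemma}\label{lem:recursion}
For every state $x\ge1$,
\begin{equation}\label{eq:recursion}
u(x)=c(x)+r\,u(x-1)^+.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Use \eqref{eq:dpe} at $x-1$ and at $x$ to eliminate $D(x)$ and $D(x+1)$ from \eqref{eq:gain}. This gives
\begin{equation*}
g(x)=c(x)+\frac{d(1-a)}{a}\,g(x-1)^++d\,g(x)^+,
\end{equation*}
which is \eqref{eq:recursion} because $u^+=(1-d)g^+$.
\end{IEEEproof}

\begin{lemma}\label{lem:never}
We have $\eta-\lambda\le\bar H$, with equality if some state $x\ge1$ is passive.
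\end{lemma}
\begin{IEEEproof}
If no beam is ever formed, then $X_n\uparrow M$ almost surely, and the average cost is $\lambda+\bar H$ by monotone convergence. So $\eta\le\lambda+\bar H$.

Let $x\ge1$ be passive. By \eqref{eq:recursion}, $c(y)\le c(x)\le u(x)\le0$ for all $y\ge x$. Induction in \eqref{eq:recursion} then gives $u(y)=c(y)\le0$ for all $y>x$. Started at $x$, the optimal policy of Lemma \ref{lem:dpe} therefore never forms a beam, and $\eta=\lambda+\bar H$.
\end{IEEEproof}

\section{Whittle Indexability}\label{sec:index}
\begin{theorem}\label{thm:main}
Let $1\le M\le\infty$, $P>0$, and $a,d\in(0,1)$, and let $H$ be non-decreasing with finite discounted values. Then the problem is Whittle indexable. More precisely:
\begin{enumerate}
\item[(i)] If $x\in Z(\lambda)$ and $\lambda'<\lambda$, then $g_{\lambda'}(x)<0$. In particular, $Z(\lambda)\subseteq Z(\lambda')$.
\item[(ii)] $Z(\lambda)=\emptyset$ for $\lambda>P$.
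\item[(iii)] If $\bar H<\infty$, then $Z(\lambda)=\mathcal X$ for $\lambda\le P-\frac da(\bar H-H(0))$. If $\bar H=\infty$, then $Z(\lambda)=\{0\}$ for all $\lambda\le P$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
All claims about state $0$ follow from $g_\lambda(0)=\lambda-P$.

If $\bar H=\infty$, no state $x\ge1$ is ever passive. This is immediate in case (b) of Lemma \ref{lem:dpe}, and in case (a) it follows from Lemma \ref{lem:never}, as $\eta$ is finite. All three parts follow.

Now let $\bar H<\infty$, so that case (a) holds for every tax. Suppose that $x\ge1$ is passive at $\lambda$, and let $\lambda'<\lambda$. By Lemma \ref{lem:never},
\begin{equation*}
\eta_{\lambda'}-\lambda'\le\bar H=\eta_\lambda-\lambda.
\end{equation*}
Hence $c_{\lambda'}(y)<c_\lambda(y)$ for all $y\ge1$, by \eqref{eq:c}. Since also $u_{\lambda'}(0)<u_\lambda(0)$, induction in \eqref{eq:recursion} gives $u_{\lambda'}(x)<u_\lambda(x)\le0$. This proves (i). For the same $x$,
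\begin{equation*}
0\ge u_\lambda(x)\ge c_\lambda(x)=\lambda-P+\frac da\bigl(\bar H-h(x)\bigr)\ge\lambda-P,
\end{equation*}
which proves (ii). Finally, if $\lambda\le P-\frac da(\bar H-H(0))$, then $u_\lambda(0)\le0$, and $c_\lambda\le0$ by Lemma \ref{lem:never}. So \eqref{eq:recursion} gives $u_\lambda\le0$ everywhere, which proves (iii).
\end{IEEEproof}

Because the inequality in (i) is strict, the passive sets are nested however ties between the two actions are broken.

\begin{remark}\label{rem:endpoint}
Part (iii) shows that the clause ``from the whole state space'' is false for unbounded $H$ if it is read as a limit over real taxes. This can also be checked without the DPE. Take $M=\infty$, $H(x)=x$, and $a<d$, and serve exactly when $x>t$, where $t\ge0$. The stationary law has mass $1-a/d$ at $t$ and mass $(a/d)(1-1/r)r^{1-k}$ at $t+k$, $k\ge1$. The average cost is therefore
\begin{equation*}
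t+\frac{a(1-a)}{d-a}+P\,\frac ad+\lambda\left(1-\frac ad\right),
\end{equation*}
while never serving has infinite cost. However negative $\lambda$ is, the threshold $0$ beats every larger one. The argument in \cite{nalavade2025beam} addresses the monotonicity of the threshold, which is correct, but not its limit.
\end{remark}

\section{Whittle Index Computation}\label{sec:comp}
The index was not needed above, but the same recursion yields it. Define $W(0)=P$ and, for states $x\ge1$,
\begin{equation}\label{eq:W}
W(x)=P-\frac da\left(\bar H-\frac{\sum_{j=1}^xr^{-j}h(j)}{\sum_{j=1}^xr^{-j}}\right),
\end{equation}
which is $-\infty$ if $\bar H=\infty$. As $h$ is non-decreasing and at most $\bar H$, we have $W(1)\le W(2)\le\cdots\le P$.

\begin{proposition}\label{prop:index}
Under the assumptions of Theorem \ref{thm:main}, $Z(\lambda)=\{x\in\mathcal X:\lambda\le W(x)\}$ for all real $\lambda$. If $W(x)$ is finite, it is the unique tax at which the two actions tie in state $x$.
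\end{proposition}
\begin{IEEEproof}
The cases $x=0$ and $\bar H=\infty$ were settled in the proof of Theorem \ref{thm:main}. Otherwise, fix $x\ge1$ and set $\lambda=W(x)$. By Theorem \ref{thm:main}(i), it suffices to show that $u(x)=0$.

Let $\hat c(j)=\lambda-P+\frac da(\bar H-h(j))$, so that $c\le\hat c$ by Lemma \ref{lem:never}. Put $s(0)=0$ and, for $1\le y\le x$,
\begin{equation*}
s(y)=\sum_{j=1}^yr^{y-j}\hat c(j)=\bigl(\lambda-W(y)\bigr)\sum_{j=1}^yr^{y-j}\ge0.
\end{equation*}
Then $s(y)=\hat c(y)+r\,s(y-1)^+$. Also $u(0)^+=0=s(0)$, since $\lambda\le P$. Comparison with \eqref{eq:recursion} gives $u(x)\le s(x)=0$. Thus $x$ is passive, so $c=\hat c$ by Lemma \ref{lem:never}, and $u(x)=s(x)=0$.
\end{IEEEproof}

With a finite buffer, the rule that serves the smallest indices thus ranks a user's short non-empty queues at least as high as its long ones. This reflects the fact that \eqref{eq:objective} does not charge for packets lost to overflow.

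\section{Conclusions And Future Work}\label{sec:conclusion}
For every non-decreasing holding cost with finite discounted values, the passive sets of the beam scheduling problem are nested. This follows from one scalar recursion and the cost of never serving. The index is given by \eqref{eq:W}, and on non-empty queues it is finite exactly when the holding cost is bounded. The recursion has first order because the queue moves by at most one packet per slot. We do not know whether a comparably short argument handles batch arrivals and departures.

\end{document}
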